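# The delay of refutation in machine discovery from facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukouchi and Arikawa proved that the class of languages defined by length-bounded elementary formal systems (EFSs) with at most $n$ axioms is refutable: given complete data on a language outside the class, a machine eventually rejects the whole class. This paper asks how long the observed strings must become before that is possible.

First we consider finite targets whose strings have length at most $s$, over any fixed alphabet. The required length has a recursive bound in $s$ if and only if $n\le2$. For $n\ge3$ its worst case dominates every recursive function, even on targets that need more than $m$ axioms, for any fixed $m\ge n$. Hence the least number of axioms for a finite language can be neither computed nor approximated. Then we show that for $m\ge2n+c$, where $c$ depends only on the alphabet, this worst case is eventually at most $B(f(s))$. Here $B$ is the busy beaver function and $f$ is any unbounded nondecreasing recursive function. Finally, for cofinite targets over at least two letters and all large $n$, we show that refuting the unions of at most $n$ pattern languages has no recursive bound either.

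## 1. Introduction

Popper required of a scientific theory that observations should be able to refute it. Mukouchi and Arikawa [15] required the same of an entire space of theories. Their inference machine identifies the target when it lies in the hypothesis space, and otherwise rejects the space after finitely many facts. Their main theorem provides such a machine for the length-bounded EFSs with at most $n$ axioms, for every $n$. The user can then wait for the verdict, and try another space if it is negative.

How long does the user have to wait? We study this question for very simple targets, the finite languages. Suppose that the target has no string longer than $s$ and cannot be defined with $n$ axioms. Let $D_n(s)$ be the length up to which facts must be observed, in the worst case, before the space can be rejected. This is a property of the space, and no increase in computing power reduces it. Since a space that is badly wrong might be easier to reject, we also consider $D_{n,m}(s)$, the worst case over the targets that cannot be defined even with $m\ge n$ axioms.

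Our main result is that, over every alphabet, $D_n$ has a recursive bound if and only if $n\le2$. Moreover, for $n\ge3$ and $m\ge2n+c$,
$$g(s)<D_{n,m}(s)\le B(f(s))\qquad\text{for all large }s,$$
for every recursive $g$ and every unbounded nondecreasing recursive $f$. The left inequality holds for all $m\ge n\ge3$. Thus, from three axioms on, the theorem of [15] cannot be supplemented by any effective estimate of the time of refutation. For finite targets the cause is the use of theoretical terms, that is, auxiliary predicates. Without them the delay is at most quadratic.

Later studies of refutable inference [7, 8, 11, 14] compare and characterize variants of the criterion. For length-bounded programs, Jain and Sharma [9] bounded the number of mind changes from complete data by the ordinal $\omega\cdot n$. That bound concerns the guesses, and does not limit the facts needed to reject them. We know of no earlier nonrecursive lower bound for the refutation of these classes.

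It is familiar that the first difference between two grammars may occur nonrecursively late. Related phenomena appear in the theory of succinctness [6], and recently in language generation [1]. This does not answer our question. An EFS that produces a string only when some program halts can imitate the empty language for a long time, but the empty language belongs to the space, so there is nothing to refute. We need a target that one hypothesis imitates and that *no* hypothesis defines. We obtain the second property from the finiteness argument behind refutability itself. Indeed, for $m\ge2n+c$ we prove that no many-one reduction from the halting problem can supply such targets.

Section 2 fixes the notation. Section 3 relates the delay to a decision problem and prepares two lemmas for the lower bounds. Section 4 treats the cases of recursive delay. Sections 5 and 6 prove the two inequalities above. Section 7 deals with cofinite targets and unions of pattern languages.

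## 2. Preliminaries

We fix a finite alphabet $\Sigma$ and a letter $a\in\Sigma$. A language is a subset of $\Sigma^+$, and complements are taken in $\Sigma^+$. The sets $\Sigma^{\le s}$ and $\Sigma^{>s}$ consist of the nonempty strings of length at most $s$ and greater than $s$, respectively. We write $L=_lL'$, and say that the languages *agree up to* $l$, if $L\cap\Sigma^{\le l}=L'\cap\Sigma^{\le l}$.

Natural numbers include $0$, and $\max\emptyset=0$. By $\varphi_e$ and $W_e$ we denote the $e$th partial recursive function and its domain in a standard numbering [17]. A function $h$ *dominates* $g$ if $h(s)>g(s)$ for all large $s$.

**Definition.** A *pattern* is a nonempty string of letters and variables. Its language consists of the strings obtained by substituting nonempty strings for the variables. An *atom* is an expression $q(\pi_1,\dots,\pi_k)$ with $k\ge1$ patterns, and its length is the sum of their lengths.

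A clause $A\leftarrow A_1,\dots,A_j$, where $j\ge0$, is *length-bounded* if the head $A$ is at least as long as the whole body and each variable occurs in the head at least as often as in the body (cf. [2]). In this paper an *EFS* is a finite set of length-bounded clauses over $\Sigma$, called axioms.

We fix a unary predicate $p$. The language $L(\Gamma)$ of an EFS $\Gamma$ consists of the strings $w$ such that $p(w)$ is derivable from ground instances of the axioms. The predicates other than $p$ are called *theoretical terms*.

Let $\Gamma[l]$ be the set of axioms of $\Gamma$ whose heads have length at most $l$. No atom in a derivation is longer than the conclusion. We use the following basic facts [2, 15, 18].

(2.1) If $\Gamma'\subseteq\Gamma$, then $L(\Gamma')\subseteq L(\Gamma)$.

(2.2) $L(\Gamma[l])=_lL(\Gamma)$.

(2.3) The relation $w\in L(\Gamma)$ is decidable. Up to renaming variables and theoretical terms, there are finitely many EFSs with at most $n$ axioms and heads of length at most $l$, and their list is computable from $n$ and $l$.

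We consider three families of EFSs:

- $\mathcal{LB}$, the family of all EFSs;
- $\mathcal{OB}$, the EFSs without theoretical terms;
- $\mathcal{PAT}$, the EFSs all of whose axioms have the form $p(\pi)\leftarrow$.

The letter $\mathcal K$ stands for any of them, and $\mathcal K_n$ is the class of languages defined by members of $\mathcal K$ with at most $n$ axioms. Thus $\mathcal{PAT}_n$ consists of the unions of at most $n$ pattern languages. Each family is closed under deleting axioms and under adding axioms $p(\pi)\leftarrow$.

**Definition** ([15]). A *complete presentation* of $L$ is a sequence of *facts* $(w,+)$ with $w\in L$ and $(w,-)$ with $w\notin L$, in which every string occurs. A machine *refutably infers* a class if, on every complete presentation of any language $L$, it converges to a description of $L$ when $L$ is in the class, and otherwise stops with a refutation.

## 3. Characterizations

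The first lemma is a form of the finiteness argument of Shinohara [18] and of Mukouchi and Arikawa [15].

**Lemma 1.** *For every language $L$ and every $n$ there is an $l$ with the following property. If $\Gamma$ has at most $n$ axioms and $L(\Gamma)=_lL$, then some subset of $\Gamma$ defines $L$.*

**Proof.** Put $l_0=0$. By (2.3), we can choose $l_{i+1}>l_i$ so that every EFS with at most $n$ axioms and heads of length at most $l_i$ either defines $L$ or fails to agree with $L$ up to $l_{i+1}$. Put $l=l_{n+1}$.

Let $\Gamma$ be as stated. One of the $n+1$ intervals $(l_i,l_{i+1}]$, $0\le i\le n$, contains the length of no head of $\Gamma$. For this $i$ we have $\Gamma[l_i]=\Gamma[l_{i+1}]$. By (2.2), $L(\Gamma[l_i])$ agrees with $L$ up to $l_{i+1}$, and so it equals $L$. $\square$

In particular, the following number is finite.

**Definition.** For $L\notin\mathcal K_n$, the *delay* $\delta_n(L)$ is the least $l$ such that no member of $\mathcal K_n$ agrees with $L$ up to $l$.

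**Proposition 2** (based on [15, Lemma 4 and Corollary 10]). *Let $L\notin\mathcal K_n$. On any complete presentation of $L$, every machine that refutably infers $\mathcal K_n$ reads a string of length at least $\delta_n(L)$ before it stops. There is such a machine that always stops once it has read all strings of length at most $\delta_n(L)$.*

**Proof.** A finite sequence of facts on strings shorter than $\delta_n(L)$ extends to a presentation of a member of $\mathcal K_n$, so the machine cannot refute the class on it.

For the second assertion, use the machine that guesses the first consistent EFS in $\mathcal K$ with at most $n$ axioms, and refutes the class when there is none. Whether there is one is decidable by (2.2) and (2.3). $\square$

**Definition.** For $n\le m$, put
$$D_{n,m}(s)=\max\{\delta_n(F)\mid F\subseteq\Sigma^{\le s},\ F\notin\mathcal K_m\},$$
$$\overline D_{n,m}(s)=\max\{\delta_n(R)\mid R\supseteq\Sigma^{>s},\ R\notin\mathcal K_m\}.$$
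We write $D_n$ and $\overline D_n$ when $m=n$. In this section $\mathcal K$ is arbitrary. Afterwards it is $\mathcal{LB}$ unless stated otherwise.

As input to an algorithm, a finite language is given by the list of its strings, and a cofinite language by the list of its complement.

**Theorem 3.** *For $n\le m$, the following statements are equivalent:*

(i) *$D_{n,m}$ is bounded by a recursive function;*

(ii) *some algorithm halts on every finite language, accepts those in $\mathcal K_n$, and rejects those outside $\mathcal K_m$.*

*The same holds for $\overline D_{n,m}$ and cofinite languages.*

**Proof.** Let $g$ be a recursive bound. Given $F$, take $s$ with $F\subseteq\Sigma^{\le s}$, and accept if and only if some member of $\mathcal K_n$ agrees with $F$ up to $g(s)$. This test is effective by (2.2) and (2.3), and it satisfies (ii).

Conversely, assume (ii). Every rejected $F$ lies outside $\mathcal K_n$, so $\delta_n(F)$ can be found by search. The maximum over the rejected $F\subseteq\Sigma^{\le s}$ is a recursive bound on $D_{n,m}(s)$. The cofinite case is identical. $\square$

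The next lemma provides targets outside a class without any analysis of the EFSs that might define them.

**Lemma 4.** (a) *If $L$ is infinite, then for every $m$ we have $L\cap\Sigma^{\le s}\notin\mathcal K_m$ for all large $s$.*

(b) *If $n\ge1$, $L\notin\mathcal K_{n-1}$ and the complement of $L$ is infinite, then $L\cup\Sigma^{>s}\notin\mathcal K_n$ for all large $s$.*

**Proof.** Both languages agree with $L$ up to $s$. Suppose that $s$ is large and that the language in question is defined by some $\Gamma\in\mathcal K$ within the stated number of axioms. By Lemma 1, a subset of $\Gamma$ defines $L$.

In (a), (2.1) then puts $L$ inside a finite language. In (b), the subset has $n$ axioms and hence is $\Gamma$ itself, so $L$ is cofinite. Both are contradictions. $\square$

We shall cut languages at the beginning of long gaps.

**Lemma 5.** *Let $N$ be a partial recursive function such that $N(e,x)$ is defined and at least $x$ whenever $x\in W_e$. For every recursive $g$ there are $e_0,e_1$ such that both sets*
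$$S_i=\{N(e_i,x)\mid x\in W_{e_i}\}\qquad(i=0,1)$$
*are infinite and, for every $s$, at least one of them is disjoint from $(s,g(s)]$.*

**Proof.** We may assume that $g$ is nondecreasing and $g(s)\ge s$. By Smullyan's double recursion theorem [17, 19], a procedure that enumerates two sets may use their indices $e_0,e_1$.

Put $x_0=0$. At stage $j$, enumerate $x_j$ into $W_{e_{j\bmod2}}$, and then compute
$$s_j=N(e_{j\bmod2},x_j),\qquad x_{j+1}=g(s_j)+1.$$
Each stage terminates, because $x_j$ has already been enumerated. The sets $S_0$ and $S_1$ consist of the $s_j$ with even and odd $j$, respectively, and $s_{j+1}>g(s_j)\ge s_j$. If $s<s_j$, then $s_{j+1}>g(s)$. Hence $(s,g(s)]$ contains at most one $s_j$. $\square$

## 4. Classes with recursive delay

Let $\mathrm{next}(\Gamma,s)$ be the least length greater than $s$ of a string in $L(\Gamma)$. It is undefined if there is no such string. This function is partial recursive.

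**Theorem 6.** (a) *For the families $\mathcal{OB}$ and $\mathcal{PAT}$, we have $D_n(s)\le s(s+1)$ for all $n$ and $s$.*

(b) *For the family $\mathcal{LB}$ and $n\le2$, the function $D_n$ has a recursive bound.*

**Proof.** We begin with a bound valid for each family.

*Claim.* Let $l\ge s$ bound all defined values $\mathrm{next}(\Gamma,s)$, where $\Gamma\in\mathcal K$ has at most $n$ axioms and heads of length at most $s$. Then $D_n(s)\le l$.

*Proof of the claim.* Suppose that $F\subseteq\Sigma^{\le s}$ and $L(\Gamma)=_lF$, where $\Gamma\in\mathcal K$ has at most $n$ axioms. By (2.1) and (2.2), $L(\Gamma[s])=_lF$. Thus $L(\Gamma[s])$ has no string with length in $(s,l]$. By the choice of $l$, it has no string longer than $s$. Hence it equals $F$, and $F\in\mathcal K_n$. $\square$

(a) Let $\Gamma\in\mathcal{OB}$ have heads of length at most $s$, and suppose that $\mathrm{next}(\Gamma,s)$ is defined. Among all derivations of atoms $p(w)$ with $|w|>s$, take one with the fewest steps. The premises of its last step have length at most $s$, and so do the values of the variables in the body of the last axiom.

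Give every other variable of that axiom the value $a^{s+1}$. The resulting head is derivable and has length at most $s(s+1)$. It is longer than $s$, since it is either unchanged or contains $a^{s+1}$. Now apply the claim.

(b) By the claim and (2.3), it suffices to decide whether $\mathrm{next}(\Gamma,s)$ is defined when $\Gamma$ has at most two axioms. Repeatedly delete any axiom whose body contains a predicate that occurs in no head. If no theoretical term remains, use the bound in (a). If $p$ occurs in no head, the language is empty.

Otherwise there are two axioms, with heads $p(\pi)$ and $q(\tau_1,\dots,\tau_k)$, where $q\ne p$.

(I) If the first axiom has an empty body, the language is that of $\pi$, and (a) applies.

(II) If its body contains $p$, or if both bodies are nonempty, the language is empty.

(III) In the remaining case, the second axiom has an empty body and the first body consists of $q$-atoms. Equate each of these atoms, argument by argument, with a copy of $q(\tau_1,\dots,\tau_k)$ in fresh variables. Add the equation $\pi=z_0\cdots z_s$, with the $z_i$ fresh. This system of word equations has a solution in nonempty strings exactly when $\mathrm{next}(\Gamma,s)$ is defined. Solvability of finite systems of word equations is decidable by Makanin's theorem [12]. Nonemptiness is enforced by trying each first letter for each variable. $\square$

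## 5. EFSs with three axioms

Logic programs over first-order terms can perform arbitrary computations with a single recursive clause [4]. We need a counterpart that is length-bounded, works over one letter, and produces only one string for each successful computation. The last property comes from the following theorem.

**Theorem 7** (Matiyasevich [13]). *There is a polynomial $P$ with integer coefficients such that*
$$P(e,x,y_1,\dots,y_j,2^{y_1},\dots,2^{y_j})=0$$
*has exactly one solution $(y_1,\dots,y_j)$ in natural numbers if $x\in W_e$, and none otherwise.*

Our recursive clause runs several counters together, and each counter may start in any round.

**Example 1.** Consider the axioms
$$q(a^3,a^2,a^2,a^4)\leftarrow,\qquad q(ya,\ xz,\ ux,\ vuux)\leftarrow q(yz,\ xa,\ ua,\ va^3).$$
The first two arguments form a switch that can be turned on once. Apart from the initial atom, the derivable atoms are $q(a^2,a^3,a^{t+2},a^{t^2+4})$ for $t\ge0$.

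**Lemma 8.** *There is a partial recursive function $N$ as in Lemma 5 such that, for every $e$,*
$$\{a^{N(e,x)}\mid x\in W_e\}\in\mathcal{LB}_3.$$

**Proof.** (I) *A system of equations.* Move the negative terms in Theorem 7 to the other side, and introduce an unknown for each subexpression. Replace each equation $z=uv$ by $y=u+v$ and $y^2=u^2+v^2+2z$, with $y$ new. Write $z=2^u$ as $z=(2^u-1)+1$. The new unknowns are determined by the old ones.

We obtain a fixed finite system in unknowns $t_1,\dots,t_k$. It has exactly one solution with $t_1=e$ and $t_2=x$ if $x\in W_e$, and none otherwise. Each equation has the form
$$\alpha+\kappa=\beta+\kappa',\tag{5.1}$$
where $\kappa,\kappa'$ are natural numbers with $\min(\kappa,\kappa')=0$, and $\alpha,\beta$ are linear combinations of the quantities $t_i$, $t_i^2$, $2^{t_i}-1$ with natural coefficients.

(II) *A loop.* Take registers $\mathit{off}_i,\mathit{on}_i,t_i,w_i$ for $1\le i\le k$, and separate registers $r_\alpha,r_\beta$ for each equation. Initially each $\mathit{off}_i$ is $1$ and all other registers are $0$. One round chooses numbers $0\le j_i\le\mathit{off}_i$ and performs the following assignments simultaneously:
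$$\mathit{off}_i:=\mathit{off}_i-j_i,\qquad \mathit{on}_i:=\mathit{on}_i+j_i,$$
$$t_i:=t_i+\mathit{on}_i,\qquad w_i:=w_i+(w_i+\mathit{on}_i),\qquad r_\alpha:=r_\alpha+\Delta\alpha.$$
Here $\Delta\alpha$ results from $\alpha$ by replacing $t_i$, $t_i^2$ and $2^{t_i}-1$ with $\mathit{on}_i$, $2t_i+\mathit{on}_i$ and $w_i+\mathit{on}_i$, respectively. The registers $r_\beta$ are treated in the same way.

The following relations are invariant:
$$\mathit{off}_i+\mathit{on}_i=1,\qquad \mathit{on}_i=0\Rightarrow t_i=0,\qquad w_i=2^{t_i}-1,\qquad r_\alpha=\alpha(t_1,\dots,t_k).$$
Indeed, the three replacements vanish when $\mathit{on}_i=0$, and equal $1$, $2t_i+1$ and $2^{t_i}$ when $\mathit{on}_i=1$.

Thus a reachable state with all switches on is determined by $(t_1,\dots,t_k)$. Every such vector is reached: run $1+\max_i t_i$ rounds, and turn on the $i$th switch in the round that is followed by exactly $t_i$ rounds.

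(III) *The axioms.* We use a predicate $q$ with one argument for each register. The value $\rho$ of a switch register is written as $a^{\rho+2}$. Any other register $r$ is increased in each round by a fixed sum $r_1+\dots+r_\lambda$ of registers of the kinds $\mathit{on}_i,t_i,w_i$, with repetitions allowed. We put $\lambda(r)=\lambda$ and write the value $\rho$ of $r$ as $a^{\rho+1+\lambda}$.

The first axiom is the ground atom for the initial state. The second has one $q$-atom in its head and one in its body, with the following arguments.

| Register | Head | Body |
|---|---|---|
| $\mathit{off}_i$ | $y_i\,a$ | $y_i\,z_i$ |
| $\mathit{on}_i$ | $x_{\mathit{on}_i}\,z_i$ | $x_{\mathit{on}_i}\,a$ |
| any other $r$ | $x_r\,x_{r_1}\cdots x_{r_\lambda}$ | $x_r\,a^\lambda$ |

Corresponding arguments have equal length. Every variable occurs exactly once in the body and at least once in the head. Hence the axiom is length-bounded.

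When the body is matched with a state, each $|x_r|-1$ is the value of the register $r$, and $j_i=|z_i|-1$ can be any number from $0$ to $\mathit{off}_i$. The head then represents the state after that round. Therefore the derivable $q$-atoms represent exactly the reachable states.

The third axiom is
$$p(\tau_1\tau_2\cdots\tau_h)\leftarrow q(\tau_1,\tau_2,\dots,\tau_h),$$
which is also length-bounded. Ground arguments express $\mathit{off}_i=0$ and $\mathit{on}_i=1$ for all $i$, and $t_1=e$. For each equation (5.1), the arguments for $r_\alpha$ and $r_\beta$ are
$$v\,a^{\kappa'+\lambda(r_\alpha)}\quad\text{and}\quad v\,a^{\kappa+\lambda(r_\beta)},$$
with a fresh variable $v$. They match exactly when $r_\alpha+\kappa=r_\beta+\kappa'$. The remaining arguments are distinct fresh variables.

The reachable states that match this body correspond one-to-one to the numbers $x\in W_e$. Let $N(e,x)$ be the length of the atom for the state corresponding to $x$. It can be computed by searching for the solution of the system, and it is at least $t_2=x$. The three axioms define the required language. $\square$

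We can now prove the main lower bound.

**Theorem 9.** *Let $3\le n\le m$. Over every alphabet, $D_{n,m}$ dominates every recursive function.*

**Proof.** Let $g$ be recursive. Apply Lemma 5 to the function $N$ of Lemma 8, and put $L_i=\{a^j\mid j\in S_i\}$ for $i=0,1$. These are infinite languages in $\mathcal{LB}_3$.

Let $s$ be large. By Lemma 4(a), neither $F_0=L_0\cap\Sigma^{\le s}$ nor $F_1=L_1\cap\Sigma^{\le s}$ belongs to $\mathcal{LB}_m$. For at least one $i$, the set $S_i$ is disjoint from $(s,g(s)]$, and then $F_i$ agrees with $L_i$ up to $g(s)$. Hence $D_{n,m}(s)\ge\delta_n(F_i)>g(s)$. $\square$

For a finite language $F$, let $\mathrm{ax}(F)$ be the least $n$ with $F\in\mathcal{LB}_n$. This is the analogue for EFSs of the number of productions studied by Bucher et al. [3].

**Corollary 10.** (a) *The following statements are equivalent: $n\le2$; $D_n$ has a recursive bound; it is decidable whether a given finite language belongs to $\mathcal{LB}_n$.*

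(b) *There are no recursive function $A$ and function $H$, recursive or not, with values in the natural numbers, such that*
$$A(F)\le H(\mathrm{ax}(F))\quad\text{and}\quad\mathrm{ax}(F)\le H(A(F))$$
*for all finite languages $F$.*

**Proof.** Part (a) follows from Theorems 3, 6 and 9. For (b), we may assume that $H$ is nondecreasing and $H(j)\ge j$. The test $A(F)\le H(3)$ would satisfy Theorem 3(ii) with $n=3$ and $m=H(H(3))$, contrary to Theorem 9. $\square$

## 6. Comparison with the busy beaver function

Put $B(k)=\max\{\varphi_i(0)\mid i\le k,\ \varphi_i(0)\text{ is defined}\}$. The $s$-$m$-$n$ theorem gives the following property.

(6.1) Let $\psi$ be partial recursive, and let $X_k$ be a finite set of arguments whose list is computable from $k$. Then there is a strictly increasing recursive $r$ such that $\psi(y)\le B(r(k))$ whenever $y\in X_k$ and $\psi(y)$ is defined.

Put $\mu(i,j)=2^{2^i3^j}$. By Minsky's theorem [16], there is a deterministic two-counter machine $U$ with the following behavior. Started with counters $(0,\mu(i,j))$, it halts if and only if $\varphi_i(j)$ is defined, and then one counter is at least $\varphi_i(j)$. Its instructions are increments and conditional decrements.

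If $U$ halts from $(0,\mu)$, let $T(\mu)$ be $3$ plus the largest sum of the two counters during the run. The function $T$ is partial recursive.

**Lemma 11.** *There is a constant $c_0$, depending only on $\Sigma$, with the following property. If $\mu\ge1$, $T(\mu)$ is defined and $L\in\mathcal{LB}_n$, then*
$$\{w\in L\mid 2\mu+2\le|w|\le T(\mu)\}$$
*is defined by an EFS with at most $n+c_0$ axioms in which $p$ occurs in no body.*

**Proof.** Take an EFS for $L$ and rename $p$ as a fresh predicate $p'$. We add axioms with further fresh predicates. In each added axiom the arguments of the head and of the body have the same concatenation, so the axiom is length-bounded. Below, $\gamma$ and $\gamma'$ range over $\Sigma$, and we read each axiom as reducing its head to its body.

First add
$$p(x_0\cdots x_\mu\,y_0\cdots y_\mu)\leftarrow\mathit{win}(x_0,x_1,\dots,x_\mu,\ y_0\cdots y_\mu),$$
$$\mathit{win}(x_0,x_1,\dots,x_\mu,\ \gamma y)\leftarrow\mathit{win}(x_0x_1,\ x_2,\dots,x_\mu,\ \gamma,\ y),$$
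$$\mathit{win}(\gamma y,\ x_1,\dots,x_\mu,\ \gamma')\leftarrow q_0(\gamma,\ y,\ x_1\cdots x_\mu\gamma').$$
Axioms of the second kind must be used at least $\mu$ times before one of the third kind applies. By then the $\mu$ middle arguments are single letters. Hence these axioms reduce $p(w)$ to a $q_0$-atom exactly when $|w|\ge2\mu+2$. That atom is $q_0(u,v,u')$, where $uvu'=w$, $|u|=1$ and $|u'|=\mu+1$.

Let $q_i(u,v,u')$ represent $U$ in state $i$ with counters $|u|-1$ and $|u'|-1$, where $0$ is the initial state. If state $i$ increments the first counter and goes to $j$, add
$$q_i(x,\gamma y,z)\leftarrow q_j(x\gamma,y,z).$$
If it decrements the first counter and goes to $j$, or goes to $k$ when that counter is zero, add
$$q_i(x\gamma,y,z)\leftarrow q_j(x,\gamma y,z),\qquad q_i(\gamma,y,z)\leftarrow q_k(\gamma,y,z).$$
Use the mirror images for the second counter. Finally, for every state $i$, add
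$$q_i(x,\gamma,z)\leftarrow p'(x\gamma z).$$

An axiom of the last kind applies exactly when the counters sum to $|w|-3$. Their initial sum is $\mu\le|w|-3$, and it changes by at most one in each step. While it is less than $|w|-3$, every step of $U$ can be simulated. Thus $p(w)$ reduces to $p'(w)$ exactly when $2\mu+2\le|w|\le T(\mu)$. The number of added axioms depends only on $U$ and $\Sigma$. $\square$

Put $c=c_0+1$.

**Theorem 12.** *Let $m\ge2n+c$, and let $f$ be recursive, nondecreasing and unbounded. Then $D_{n,m}(s)\le B(f(s))$ for all large $s$.*

**Proof.** We show that an EFS which agrees with a finite target for this long can be repaired. Its short axioms alone make no false assertion, and its longer strings can be restricted by Lemma 11.

By (2.3) and (6.1), there is a strictly increasing recursive $r$ such that, whenever $T(\mu)$ is defined,
$$T(\mu)\le B(r(\mu))\quad\text{and}\quad\mathrm{next}(\Gamma',T(\mu))\le B(r(\mu)).\tag{6.2}$$
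The second inequality is required for every $\Gamma'$ with at most $n$ axioms and heads of length at most $2\mu+1$ for which its left side is defined.

The function $h(k)=\max\{s\mid f(s)\le k\}$ is recursive and nondecreasing. Fix an $i$ such that
$$\varphi_i(j)=h\bigl(r(\mu(j+1,j+1))\bigr)\qquad\text{for all }j.$$
For large $s$ there is a $j\ge i$ with $r(\mu(i,j))\le f(s)<r(\mu(i,j+1))$. Put $\mu=\mu(i,j)$ and $l=B(f(s))$. Then
$$s\le h\bigl(r(\mu(i,j+1))\bigr)\le\varphi_i(j)\le T(\mu)\le B(r(\mu))\le l.$$

Suppose that $F\subseteq\Sigma^{\le s}$ and $L(\Gamma)=_lF$, where $\Gamma$ has at most $n$ axioms. Put $\Gamma'=\Gamma[2\mu+1]$. By (2.1), $L(\Gamma')$ has no string with length in $(s,l]$. By (6.2), it therefore has no string longer than $T(\mu)$. Hence $L(\Gamma')\subseteq F$. By (2.2), $L(\Gamma')$ contains all strings of $F$ of length at most $2\mu+1$. Consequently
$$F=L(\Gamma')\cup\{w\in L(\Gamma)\mid2\mu+2\le|w|\le T(\mu)\}.$$

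Define the second set by Lemma 11. Add a copy of $\Gamma'$ in fresh predicates, in which $p$ becomes $p''$, and add the axiom $p(x)\leftarrow p''(x)$. This defines $F$ with at most $2n+c$ axioms. Thus every $F\subseteq\Sigma^{\le s}$ outside $\mathcal{LB}_m$ satisfies $\delta_n(F)\le l$. $\square$

For $n\ge3$, the separation problem of Theorem 3(ii) is unsolvable by Theorem 9. When $m\ge2n+c$, this cannot be proved by the usual kind of reduction.

**Corollary 13.** *Let $m\ge2n+c$. There is no recursive map from numbers $e$ to finite languages $F_e$ such that $F_e\in\mathcal{LB}_n$ when $\varphi_e(0)$ is undefined and $F_e\notin\mathcal{LB}_m$ when it is defined. The same holds with the two cases exchanged.*

**Proof.** The exchanged version is impossible because, by Lemma 1, (2.2) and (2.3), the finite languages outside $\mathcal{LB}_n$ form a recursively enumerable set.

Suppose that a map of the first kind exists. Take a strictly increasing recursive $u$ with $F_e\subseteq\Sigma^{\le u(k)}$ for $e\le k$. From $k$ and any $l\ge D_{n,m}(u(k))$ we can compute $B(k)$. Indeed, for $e\le k$, the value $\varphi_e(0)$ is defined exactly when no member of $\mathcal{LB}_n$ agrees with $F_e$ up to $l$. Let $\psi(i,k)$ be $1$ plus the result of this computation with $l=\varphi_i(0)$.

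By (6.1), there is a strictly increasing recursive $r$ such that $B(r(j))$ bounds all defined values $\varphi_{i'}(\langle i,j\rangle)$ with $i,i'\le j$. Apply Theorem 12 with $f(s)=\min\{j\mid u(r(j))\ge s\}$. It gives $D_{n,m}(u(r(j)))\le B(j)$ for large $j$.

For such $j$, choose $i\le j$ with $\varphi_i(0)=B(j)$. Then $\psi(i,r(j))=B(r(j))+1$. This is impossible once $j$ exceeds an index of the function $\langle i,j\rangle\mapsto\psi(i,r(j))$. $\square$

## 7. Unions of pattern languages

For cofinite targets, nonrecursive delay needs neither theoretical terms nor recursive axioms. It occurs already for the classes $\mathcal{PAT}_n$ of [15, Example 7]. In this section $\Sigma$ contains a second letter $b$.

Describing incorrect computations by patterns is an idea of Jiang et al. [10]. We also need one additional pattern to select the computations of a given program.

**Lemma 14.** *There are a number $n_0$ and a string-valued partial recursive function $v$ with the following properties. The string $v(e,x)$ is defined and has length at least $x$ whenever $x\in W_e$. For every $i$, some language in $\mathcal{PAT}_{n_0}$ has the complement*
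$$\{v(e,x)\mid x\in W_e,\text{ and }(e=i\text{ or }e+x<i)\}.$$

**Proof.** (I) *The strings.* Take a register machine that starts with all registers zero. It first counts its first register up to an arbitrary $e$, and its second up to an arbitrary $x$, in exactly one way for each pair. It then enters a separate, deterministic part, which does the following.

- It visits a state $I$ exactly once, with registers $(e,x,0,\dots,0)$.
- It then visits a state $J$ with registers $(e,x,i,0,\dots,0)$, once for each $i\le e+x$ with $i\ne e$, and at no other time.
- It finally reaches its halting state if and only if $x\in W_e$.

We arrange that $I$ is not initial, and that $J$ neither halts nor immediately follows $I$. A halting run repeats no configuration: the registers grow in the first part, and a repetition in the second part would prevent halting.

Assign distinct odd primes $P_Z$ to the states $Z$ and $p_j$ to the registers. Code a configuration by $P_Z\prod_jp_j^{\rho_j}$, where the $\rho_j$ are the register values. An instruction tests divisibility by fixed primes and multiplies by a fixed rational number. Hence there is a Presburger-definable relation $Q$ on the natural numbers such that, for a code $k$, we have $(k,k')\in Q$ exactly when $k'$ codes a successor configuration.

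If the halting run for $(e,x)$ has codes $k_1,\dots,k_t$, put
$$v(e,x)=b\,a^{k_1}b\,a^{k_2}b\cdots a^{k_t}b.$$
We call these strings *run strings*. The number $k_1$ is the same in all of them.

*Claim.* If a nonempty cube $u^3$ is a factor of a run string, then $u\in a^+$.

*Proof of the claim.* Otherwise $u$ begins with $a^ib$ and ends with $ba^j$ for some $i,j\ge0$. Then $ba^{j+i}b$ occurs at both junctions of $u^3$. This is impossible, since the codes in a halting run are distinct. $\square$

(II) *Covering the other strings.* A string fails to be a run string exactly when one of the following holds:

(i) it does not begin with $ba^{k_1}b$, does not end with $b$, or contains a letter other than $a,b$;

(ii) it has a factor $ba^kba^{k'}b$ with $(k,k')\notin Q$;

(iii) it has a suffix $ba^kb$ with $k$ not divisible by the prime $P$ of the halting state.

The strings having an instance of a given pattern as a factor, prefix or suffix form a union of at most four pattern languages. Thus (i) is described by finitely many patterns. For (iii), use the suffixes $ba^jb$ and $bz^Pa^jb$ with $0<j<P$.

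For (ii), we use the theorem of Ginsburg and Spanier [5] that Presburger-definable sets are semilinear. It shows that the complement of $Q$ is a finite union of sets
$$\Bigl\{(\kappa,\kappa')+\sum_{j=1}^h\nu_j(d_j,d'_j)\ \Big|\ \nu_1,\dots,\nu_h\ge0\Bigr\}$$
with $h\ge0$ and nonzero vectors $(d_j,d'_j)$ of natural numbers. Split each $\nu_j$ according to its remainder modulo $3$ and according to whether its quotient is zero. We may then assume that the $\nu_j$ range over the positive integers and that all $d_j,d'_j$ are multiples of $3$. For each resulting set, use the factor
$$b\,a^{\kappa}z_1^{d_1}\cdots z_h^{d_h}\,b\,a^{\kappa'}z_1^{d'_1}\cdots z_h^{d'_h}\,b.$$

Substituting powers of $a$ covers every string satisfying (ii) or (iii). Conversely, each variable of these factors and suffixes occurs cubed. By the claim, a match in a run string would give each of them a value in $a^+$, and would therefore exhibit (ii) or (iii). So a fixed finite set of patterns covers exactly the strings that are not run strings.

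(III) *Selecting a program.* Add the pattern
$$y\,b\,z^{P_I}\,b\,y'\,b\,z^{P_Jp_3^{\,i}}\,b\,y''.$$
In a match with $v(e,x)$, the claim gives $z=a^k$ for some $k$, and both $kP_I$ and $kP_Jp_3^i$ are codes in the run. The first must code the visit to $I$, so $k=p_1^ep_2^x$. The second then codes a visit to $J$ with third register $i$. Conversely, such a visit gives a match, by our arrangement of $I$ and $J$. Hence this pattern covers $v(e,x)$ exactly when $i\le e+x$ and $i\ne e$. $\square$

**Theorem 15.** *Let $\Sigma$ have at least two letters, and let $n\ge n_0$. For each of the families $\mathcal{PAT}$, $\mathcal{OB}$ and $\mathcal{LB}$, the function $\overline D_n$ dominates every recursive function, whereas $\overline D_{n,n+1}(s)\le s$.*

**Proof.** Let $g$ be recursive. Apply Lemma 5 to $N(e,x)=|v(e,x)|$, and then Lemma 14 to the indices $e_0,e_1$. We obtain $L_0,L_1\in\mathcal K_n$ with infinite complements such that, for every large $s$, one of them contains all strings with length in $(s,g(s)]$. These properties of the complements persist when finitely many strings are added to $L_i$.

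We next make such an addition so that exactly $n$ axioms are needed. The language $L_i$ has uncountably many supersets, so some superset $M$ is outside $\mathcal K_n$. With $l=\delta_n(M)$, the language $L_i\cup(M\cap\Sigma^{\le l})$ is also outside $\mathcal K_n$. Add its finitely many new strings to $L_i$ one at a time, and stop just before the first step that leaves $\mathcal K_n$. Since one string costs at most one axiom, the resulting language $L'_i$ lies in $\mathcal K_n\setminus\mathcal K_{n-1}$.

By Lemma 4(b), both languages $R_i=L'_i\cup\Sigma^{>s}$ are outside $\mathcal K_n$ for large $s$. For at least one $i$, the language $R_i$ agrees with $L'_i$ up to $g(s)$. Thus $\overline D_n(s)>g(s)$.

Finally, suppose that $R\supseteq\Sigma^{>s}$ agrees up to $s$ with a member of $\mathcal K_n$. Delete from an EFS for that member all axioms with heads longer than $s$, and add $p(x_0\cdots x_s)\leftarrow$. By (2.2), the result defines $R$, so $R\in\mathcal K_{n+1}$. This proves the last assertion. $\square$

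**Corollary 16.** *Over an alphabet with at least two letters, and for each fixed $n\ge n_0$, it is undecidable whether a given cofinite language is a union of at most $n$ pattern languages. The least number of patterns needed can nevertheless be computed up to an additive error of one.*

**Proof.** The first assertion follows from Theorems 3 and 15. For the second, given $R\supseteq\Sigma^{>s}$, compute the least $k$ such that a member of $\mathcal{PAT}_k$ agrees with $R$ up to $s$. The number needed is $k$ or $k+1$. $\square$

## 8. Concluding remarks

The spaces of Mukouchi and Arikawa are always refuted when they are wrong. From three axioms on, however, no recursive function of a finite target bounds the length of the facts needed, even if the target misses the space by any prescribed number of axioms. The same finiteness property, Lemma 1, lies behind both statements. It guarantees refutation, and it also forces the long finite parts of an infinite language out of the space.

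Our upper bound requires $m\ge2n+c$. We have not determined whether it holds for $3\le n\le m<2n+c$. In particular, we do not know whether non-membership of a finite language in $\mathcal{LB}_3$ is many-one complete for the recursively enumerable sets. The least $n$ for which the conclusion of Theorem 15 holds for unions of pattern languages also remains open.
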